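# The Denoising Loss Sets the Limit of Inference-time Search in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Search improves the samples of a diffusion model. We ask how much improvement is available and which search obtains it, and answer both questions up to constant factors when the verifier is an isotropic Gaussian process with covariance function $\xi$. Let $s(m)$ be the signal strength at which the model's denoising loss falls to $m$, and put

$$\Psi=\int_0^1 s(m)\sqrt{\xi'(1-m)}\,dm .$$

Consider any combination of local and global search that stays on distribution, has $N$ possible branches, and makes $o(d/\log d)$ verifier calls per branch in dimension $d$. For every base distribution, its gain is at most a constant times the sum of $\Psi$ and the gain of plain best-of-$N$, up to a vanishing error. Conversely, under a regularity condition on the base, a re-noising algorithm gains a constant times $\Psi$ with logarithmically many calls to the verifier and the pretrained sampler. Its output, averaged over verifiers, has exactly the base distribution. The constant factors depend on neither $d$ nor $\xi$. The result is an algorithmic counterpart of the majorizing measure theorem.

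## 1 Introduction

Classical search has two kinds of move. Local search improves a candidate using nearby information, and global search branches, backtracks and selects among candidates. How much either achieves depends on the geometry of the state space.

For a diffusion model, that geometry is given only through a denoiser. Zhang et al. (2026) bring both kinds of search to this setting. They combine breadth-first search (BFS), depth-first search (DFS) that backtracks by re-noising, and local search driven by verifier gradients. Their experiments show better trade-offs between compute and score, and also show that gradients can push samples off the data distribution. This leaves the main quantitative question open: **how far can any search raise the score while the samples stay on distribution?**

We study this question for a random verifier, and find that the answer can be read from the model's loss curve. A search that has located its output to squared distance $m$ can see a gradient of size about $\sqrt{\xi'(1-m)}$. The loss curve measures how much room the base leaves for following that gradient. The integral $\Psi$ adds up the gains over all scales.

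Existing algorithmic thresholds for such objectives concern explicit spaces such as the sphere and the cube. The majorizing measure theorem covers arbitrary spaces, but it describes the true maximum, which can exceed the reach of local search by an unbounded factor. Our contributions are:

**i)** A ceiling on joint local and global search that holds for every base distribution (Theorem 1). The search may know the base, be discontinuous, and use unlimited computation.

**ii)** A re-noising algorithm that attains $\Psi$ up to a constant factor on regular bases (Theorem 2). It uses verifier gradients as its noise, and passes the unused part of the noise to the next scale.

**iii)** The resulting scaling law (Corollary 3). On regular bases, the better of this algorithm and best-of-$N$ is within a constant factor of every on-distribution search in our model.

## 2 Related Works

**Search and guidance in diffusion models.** Re-noising appears in restart sampling (Xu et al., 2023), recurrent guidance (Ye et al., 2024), the DFS of Zhang et al. (2026), and the backtracking sampler of Jeon and Tao (2026). Reusing the residual noise comes from DDIM (Song et al., 2021), and Yang et al. (2024) steer the sampling noise toward the gradient. Our algorithm combines these ideas so that the base law is preserved exactly. Moitra et al. (2026) study which quadratic tilts of a general base can be sampled. Our on-distribution requirement is the perception constraint of Blau and Michaeli (2018).

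**Algorithmic thresholds.** Our verifier is a mixed $p$-spin Hamiltonian. Subag (2021), Montanari (2019) and El Alaoui et al. (2021) give algorithms on the sphere and the cube. Huang and Sellke (2021, 2023) prove matching limits for Lipschitz algorithms, including on products of spheres. Those results have exact constants. Ours give up the constant in order to treat a general base accessed through its denoiser. Lemma 4 uses Subag's orthogonal increments and the Gaussian conditioning of Bolthausen (2014).

**Suprema of Gaussian processes.** Talagrand (1987) characterizes the expected maximum up to constants. Liu (2025) gives a rate–distortion form of that theorem, and Zadik (2026) gives a Bayesian form involving the area under the minimum mean-square error curve. The order of the answer for linear verifiers is therefore known. Lemma 6 is a conditional form of its upper bound, proved by chaining mutual information in the spirit of Asadi et al. (2018). To our knowledge, the nonlinear law and the algorithm attaining it are new.

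## 3 Backgrounds

### 3.1 Diffusion Models and Their Loss Curves

Samples lie on the unit sphere of $\mathbb R^d$, with $d\ge2$. Write $\gamma_v=\mathcal N(0,vI/d)$. After rescaling, the noisy version of $X\sim\nu$ is $Y=sX+G$, where $G\sim\gamma_1$ is independent of $X$. Define

$$\operatorname{mmse}_\nu(s)=\mathbb E\,|X-\mathbb E[X\mid Y]|^2,\qquad s_\nu(m)=\inf\{s\ge0:\operatorname{mmse}_\nu(s)\le m\}.$$

The first function is the optimal denoising loss. It is continuous and nonincreasing. The best linear estimator gives $\operatorname{mmse}_\nu(s)\le1/(1+s^2)$, so

$$s_\nu(m)\le m^{-1/2}.\tag{1}$$

We omit the subscript when $\nu$ is the base distribution $p_0$. The pretrained model provides $\operatorname{Denoise}(Y,s)$, a draw from the law of $X$ given $Y$, by running the reverse diffusion from that noise level.

### 3.2 Gaussian Verifiers

Let $\xi(t)=\sum_{p\ge1}c_p^2t^p$ be a polynomial with $\xi(1)=1$. The verifier score is

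$$H(x)=d^{-1/2}\sum_p c_p\langle A^{(p)},x^{\otimes p}\rangle,$$

where the tensors $A^{(p)}$ have independent standard Gaussian entries. Thus $\mathbb E H(x)H(y)=\xi(\langle x,y\rangle)/d$. A sample drawn without search has expected score zero. A *verifier call* returns $H(x)$ and $\nabla H(x)$ at any $x\in\mathbb R^d$, for example at a denoised estimate.

Put $U=\xi'(1)$ and $g(m)=\sqrt{\xi'(1-m)}$. Our two main quantities are

$$\Psi(\nu)=\int_0^1s_\nu(m)\,g(m)\,dm,\qquad \operatorname{BoN}_N(\nu)=\mathbb E\max_{i\le N}H(X_i),$$

where the $X_i\sim\nu$ are independent of each other and of $H$. One always has $\operatorname{BoN}_N(\nu)\le\sqrt{2\log N/d}$. Below, $c,C>0$ are universal constants and $C_\xi$ depends only on $\xi$.

## 4 Methods

**Problem Formulation.** A *local search* uses a random seed independent of $H$, makes adaptive verifier calls, and outputs a unit vector. Its other computation is unrestricted.

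A *$(k,N)$-search* consists of $N$ local searches with a shared seed, each making at most $k$ calls. It returns one of their outputs. The selection rule may depend on the seed and on all of $H$.

Let $\nu$ be the law of the output, averaged over $H$. The search is *faithful* if $\nu=p_0$. An observer who does not know the verifier then cannot distinguish its output from a base sample.

### 4.1 A Ceiling for Joint Local and Global Search

The model contains the usual methods. Guidance, Langevin steps and DFS with $k$ calls in total are $(k,1)$-searches. BFS with $b$ particles and $T$ resampling rounds has $N\le b^{T+1}$, because the returned particle is determined by the slots its ancestors occupied. In that case $k$ counts only the calls along one ancestral line.

**Theorem 1.** *Every $(k,N)$-search with $N\le e^{d^2}$ and output $X\sim\nu$ satisfies*

$$\mathbb E H(X)\le5\,\Psi(\nu)+C\operatorname{BoN}_N(\nu)+C_\xi\sqrt{\frac{(k+1)\log d}{d}} .$$

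The theorem also constrains searches that are not faithful. Suppose that, at every noise level, the base denoiser's loss on the outputs is at most $L\ge1$ times its loss on data. Then $s_\nu(m)\le s(m/L)$, and since $g$ is nonincreasing, $\Psi(\nu)\le L\Psi(p_0)$. When $\log N=o(d)$ and $k\log d=o(d)$, a score far above $\Psi(p_0)$ therefore forces the denoising loss to rise at some noise level.

### 4.2 Local Search by Re-noising with Recycled Gradients

Let $X\sim p_0$ and $X'=\operatorname{Denoise}(sX+G,s)$. Then $\mathbb E|X-X'|^2=2\operatorname{mmse}(s)$. We need moves of roughly this average length to occur with constant probability.

**Definition.** For $\Lambda\ge1$ and $\eta>0$, the base is *$(\Lambda,\eta)$-regular* if

$$\mathbb P\big(\operatorname{mmse}(s)/\Lambda\le|X-X'|^2\le\Lambda\operatorname{mmse}(s)\big)\ge1/\Lambda$$

whenever $s^2\ge\eta$ and $\operatorname{mmse}(s)\ge\eta$.

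A sufficient condition is that $\mathbb E|X-X'|^4\le K(\mathbb E|X-X'|^2)^2$ at those levels. The Paley–Zygmund and Markov inequalities then give $\Lambda=16K$.

**Schedule.** Assume $\eta\le(5\Lambda)^{-2}$. Let $m_i=(5\Lambda)^{-2i}$ and $s_i=s(m_i)$, and let $J$ be the largest index with $m_J\ge\eta$. Set

$$\lambda_0=0,\qquad\lambda_i=1-\Lambda m_i\quad(1\le i\le J),\qquad\lambda_{J+1}=1.$$

**Splitting the verifier.** We split $H$ into independent parts, one per scale. Put $\xi_i(t)=\xi(\lambda_it)-\xi(\lambda_{i-1}t)$. The algorithm privately simulates independent fields $\tilde H_1,\dots,\tilde H_{J+1}$ of the form in Section 3.2, with $\xi_i$ in place of $\xi$. With $\tilde H=\sum_i\tilde H_i$, define

$$H_i(x)=\tilde H_i(x)+(H-\tilde H)(\lambda_ix)-(H-\tilde H)(\lambda_{i-1}x).\tag{2}$$

A gradient of $H_i$ costs two verifier calls. The private gradients can be drawn on demand from their Gaussian conditional laws in polynomial time. Write

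$$v_i=\xi_i'(1),\qquad \sigma_i^2=v_1+\dots+v_i=\lambda_i\xi'(\lambda_i).$$

> **Algorithm 1: Re-noising with recycled gradients**
>
> Draw $X\sim p_0$ and set $R=0$. For $i=1,\dots,J$:
>
> 1. **Gradient.** Let $Z_i$ be $\nabla H_i(X)$ with its component along $X$ replaced by an independent $\mathcal N(0,v_i/d)$ variable. Set $R\leftarrow R+Z_i$.
> 2. **Re-noise and denoise.** Draw $X'=\operatorname{Denoise}(s_iX+R/\sigma_i,\ s_i)$.
> 3. **Recycle.** If $m_i/\Lambda\le|X'-X|^2\le\Lambda m_i$, set $R\leftarrow R-s_i\sigma_i(X'-X)$ and then $X\leftarrow X'$.
>
> Return $X$.

**Theorem 2.** *Algorithm 1 makes at most $2J$ verifier calls and $J+1$ sampler calls, where $J\le\log(1/\eta)$. It is faithful for every base. If the base is $(\Lambda,\eta)$-regular, then*

$$\mathbb E H(X)\ge c\Lambda^{-8}\,\Psi(p_0)-\sqrt{U\eta}-2\sqrt{UJ/d}.$$

The key point is that after each round the residual $R$ is again Gaussian and independent of the current sample. The same gradient can therefore be used at every finer scale, and the gains add.

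Every input to the denoiser also has exactly its training distribution. If a learned sampler has average total variation error $\varepsilon$ on such inputs, its run can be coupled to agree with the ideal run with probability at least $1-(J+1)\varepsilon$.

### 4.3 The Scaling Law

**Corollary 3.** *Fix $\xi$ and $\Lambda$, and let $d\to\infty$ along $(\Lambda,o(1))$-regular bases. Suppose $k\to\infty$, $k\log d=o(d)$ and $N\le e^{d^2}$. The following hold up to additive $o(1)$ terms and factors depending only on $\Lambda$.*

*(a) If $\log N=o(d)$, the best expected score of a faithful $(k,N)$-search is $\Psi(p_0)$.*

*(b) No faithful $(k,N)$-search beats the better of Algorithm 1 and best-of-$N$.*

*(c) Suppose $p_0$ is uniform on an orbit of a compact group of orthogonal maps. Among all $(k,N)$-searches with outputs in that orbit, faithful or not, the best expected score is $\Psi(p_0)+\operatorname{BoN}_N(p_0)$.*

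*Proof.* Regularity persists when $\eta$ increases, so we may let $\eta\to0$ slowly enough that $2J\le k$. Theorems 1 and 2 give (a), (b) and the lower bound in (c).

For the upper bound in (c), draw a Haar-random group element $O$, run the search on $H\circ O$, and return $OX$. The field $H\circ O$ has the law of $H$ and is independent of $O$. The new search is thus faithful and has the same expected score. ∎

## 5 Examples

### 5.1 Independent Patches

Let $X$ consist of independent blocks, each of fixed squared norm at most $\eta$. The blocks may have arbitrary and different multimodal laws. Then $|X-X'|^2$ is a sum of independent variables in $[0,4\eta]$, so its variance is at most $8\eta\operatorname{mmse}(s)$. The moment condition holds with $K=3$. Every such base, and every rotation of one, is $(48,\eta)$-regular.

For the cube $\{\pm d^{-1/2}\}^d$, the binary Gaussian channel gives $s(m)\asymp\sqrt{\log(1/m)}$ for $m\le1/2$. Take $\xi(t)=t^p$ with $p\ge2$, and $N\le2^d$. By Corollary 3(c) and Sudakov's inequality, the best score has order

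$$\sqrt{\frac{\log p}{p}}+\sqrt{\frac{\log N}{d}},$$

up to $o(1)$. The true maximum has order one, so local search reaches a vanishing fraction of it as $p$ grows.

### 5.2 The Sphere

For the uniform sphere, $\operatorname{mmse}(s)\to1/(1+s^2)$. With $\xi(t)=t^p$, this gives $\Psi\to\sqrt p\,\mathrm B(\tfrac12,\tfrac p2+1)$, where $\mathrm B$ is the beta function. As $p\to\infty$ this tends to $\sqrt{2\pi}\approx2.51$, while the known exact threshold $2\sqrt{1-1/p}$ tends to $2$.

### 5.3 Linear Verifiers

For $\xi(t)=t$, regularity is unnecessary. Start from $R=\nabla H$, omit step 1, set $\sigma_i=1$ and $m_i=25^{-i}$, and accept every move. Let $X_i$ be the sample after round $i$. By the argument of Lemma 8, the final residual is centered and independent of $X_J$. Hence

$$\mathbb E H(X_J)=\sum_is_i\,\mathbb E\langle X_J,X_i-X_{i-1}\rangle\ge\sum_is_i\Big(m_i-2\sqrt{m_i}\sum_{l>i}\sqrt{m_l}\Big)\ge\frac12\sum_is_im_i .$$

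As $J\to\infty$, the last expression is at least $\frac1{50}\int_0^\infty\operatorname{mmse}(s)\,ds$. With Lemma 6, this gives a short constructive proof of the known linear law for every base.

## 6 Limitations and Conclusion

For Gaussian verifiers and regular bases, the loss curve determines the value of on-distribution local search up to constants, and re-noising with recycled gradients attains it. Tree search adds at most a constant multiple of what best-of-$N$ obtains, where $N$ is the number of possible branches.

The constants are far from optimized, so the theorems do not rank methods whose scores differ by a moderate factor. The algorithm needs $\xi$, the loss curve, and verifier gradients inside the ball. The parameter $N$ measures the size of the search tree, and a pruned traversal may cost much less than $N$. Finally, regularity cannot simply be dropped: Appendix D gives bases on which $\Psi$ is unattainable.

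## A Appendix Overview

Appendix B proves Theorem 1, Appendix C proves Theorem 2, and Appendix D treats an irregular base. We use four standard facts.

**(F1)** (Talagrand, 1996.) If $w$ has a density $\mu$ on $\mathbb R$ and $T$ is the monotone map from $\mu$ to $\mathcal N(0,\sigma^2)$, then $\mathbb E(w-T(w))^2\le2\sigma^2\operatorname{KL}(\mu\,\|\,\mathcal N(0,\sigma^2))$. Also, a law $\mu$ on $\mathbb R^d$ with mean $z$ satisfies $\operatorname{KL}(\mu\|\gamma_1)\ge d|z|^2/2$.

**(F2)** (Duncan, 1970.) Let $X$ be bounded and $Y_t=tX+B_t$, where $B$ is an independent Brownian motion with $B_t\sim\gamma_t$. Then

$$I(X;Y_{[0,t]})=\frac d2\int_0^t\mathbb E\,|X-\mathbb E[X\mid Y_{[0,u]}]|^2\,du.$$

**(F3)** (Sudakov's inequality.) Put $\rho(x,y)^2=2-2\xi(\langle x,y\rangle)$. The expected maximum of $H$ over $M$ fixed unit vectors at pairwise $\rho$-distance at least $r$ is at least $cr\sqrt{\log M/d}$.

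**(F4)** $\mathbb E\sup_{|x|\le1}|\nabla H(x)|\le C_\xi$. This holds because the expected injective norm of $A^{(p)}$ is at most $p\sqrt d$.

## B Details about the Ceiling

### B.1 Exposing the Verifier along One Branch

Consider a local search with $n\le d$ calls whose first query is a unit vector $e_1$. As the queries arrive, choose orthonormal vectors $e_1,\dots,e_n$ so that $V_j=\operatorname{span}(e_1,\dots,e_j)$ contains the first $j$ queries. If a query adds no new direction, pick $e_j$ by a fixed rule.

Fix a deterministic unit vector $a\in\mathbb R^n$. For $0\le j\le n$, put

$$y_j=\sum_{l\le j}a_le_l,\qquad q_j=|y_j|^2,\qquad u_j=\xi'(q_j).$$

Also put $u_{-1}=0$, $z_0=e_1$, and $z_j=y_j$ for $j\ge1$.

**Lemma 4.** *After adding auxiliary randomness, there is a filtration $\mathcal H_{-1}\subset\dots\subset\mathcal H_n$ in which $z_j$ is $\mathcal H_{j-1}$-measurable. There are also $\mathcal H_j$-measurable variables $w_j\sim\gamma_{u_j-u_{j-1}}$ and $h_j\sim\mathcal N(0,\chi_j/d)$, with $w_j$, $h_j$ and $\mathcal H_{j-1}$ mutually independent, such that*

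$$H(y_n)-H(e_1)=\sum_{j=0}^n\big(\langle y_n-z_j,w_j\rangle+h_j\big),\tag{3}$$

$$\sum_{j=0}^n\big((u_j-u_{j-1})|y_n-z_j|^2+\chi_j\big)=2-2\xi(a_1).\tag{4}$$

*Proof.* Regard $A=(A^{(p)})_p$ as one standard Gaussian vector. Let $\mathcal T_j$ be the span of the elementary tensors with all but at most one factor in $V_j$. In particular, $\mathcal T_0$ consists of the tensors of degree one. The projection of $A$ on $\mathcal T_j$ determines $H$ and $\nabla H$ on $V_j$.

Let $\mathcal H_{-1}$ be generated by the seed. Obtain $\mathcal H_j$ by adding this projection and the auxiliary noise of step $j$. The space $\mathcal T_j$ is $\mathcal H_{j-1}$-measurable. By induction, the component of $A$ orthogonal to $\mathcal T_j$ is standard Gaussian given $\mathcal H_j$.

Set $w_0=\nabla H(0)$ and $h_0=0$. For $j\ge1$, let $w_j$ be the projection of $\nabla H(y_j)-\nabla H(y_{j-1})$ on $V_j^\perp$, plus the projection of a fresh $\gamma_{u_j-u_{j-1}}$ vector on $V_j$. Set

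$$h_j=H(y_j)-H(y_{j-1})-\langle\nabla H(y_{j-1}),a_je_j\rangle-\mathbf 1_{j=1}\big(H(e_1)-\langle w_0,e_1\rangle\big).$$

Expand using $y_j=y_{j-1}+a_je_j$. For $f\perp V_j$, the variable $\langle w_j,f\rangle$ pairs $A$ with tensors having one factor $f$, at least one factor $e_j$, and all other factors in $V_j$. The variable $h_j$ pairs $A$ with tensors having all factors in $V_j$ and at least two factors $e_j$.

Both families lie in $\mathcal T_j$. They are orthogonal to $\mathcal T_{j-1}$ and to each other. For $f,f'\perp V_j$, the conditional covariance of $\langle w_j,f\rangle$ and $\langle w_j,f'\rangle$ is $(u_j-u_{j-1})\langle f,f'\rangle/d$. By rotation invariance, the conditional variance of $h_j$ depends only on $a$. This proves the distributional claims.

Since $e_l\perp V_j$ for $j<l$, we have $\langle\nabla H(y_{l-1}),e_l\rangle=\sum_{j<l}\langle w_j,e_l\rangle$. Summing the definitions of the $h_l$ and using $H(0)=0$ gives (3).

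The left side of (4) depends only on $a$, so we may compute it for a deterministic basis. The terms of (3) are then independent, and comparing variances gives (4). ∎

### B.2 The Cost of Selection

**Lemma 5.** *Let $(\mathcal G_i)$ be a finite filtration. Suppose that under $\mathbb P$, each $\omega_i\sim\mathcal N(0,\beta_i)$ is $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$, with $\beta_i>0$. Let $\mathbb Q=\mathbb P(\cdot\mid E)$. There are variables $\bar\omega_i$ with the same properties under $\mathbb Q$, such that*

$$\sum_i\mathbb E_{\mathbb Q}(\omega_i-\bar\omega_i)^2/\beta_i\le2\log(1/\mathbb P(E)).$$

*Proof.* Apply to $\omega_i$ the monotone map from its $\mathbb Q$-conditional law given $\mathcal G_{i-1}$ to $\mathcal N(0,\beta_i)$. By (F1), each summand is at most twice the expected conditional relative entropy. By the chain rule, these entropies sum to at most $\operatorname{KL}(\mathbb Q\|\mathbb P)=\log(1/\mathbb P(E))$. ∎

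We apply this lemma to vectors one coordinate at a time, and omit variables of variance zero.

### B.3 The Gain from One Fresh Gradient

**Lemma 6.** *Let $X\sim\nu$, $G\sim\gamma_1$ and $\hat x$ be jointly distributed. Suppose $\hat x$ is independent of $G$ and $\mathbb E|X-\hat x|^2\le r$. Then*

$$\mathbb E\langle X,G\rangle\le\sqrt2\int_0^rs_\nu(m)\,dm.$$

*Proof.* Take $Y_t$ as in (F2), with $B$ independent of everything else. Let $\hat X_t$ and $\hat G_t$ be the conditional means of $X$ and $G$ given $(\hat x,Y_{[0,t]})$. Put $\ell(t)=\mathbb E|X-\hat X_t|^2$ and $b(t)=\mathbb E|\hat G_t|^2$. Since $\ell(s^2)\le\min\{r,\operatorname{mmse}_\nu(s)\}$,

$$D:=\int_0^\infty\ell(s^2)\,ds\le\int_0^rs_\nu(m)\,dm.$$

By (F1), the independence of $G$ and $\hat x$, data processing, and (F2),

$$b(t)\le\tfrac2dI(G;Y_{[0,t]}\mid\hat x)\le\tfrac2dI(X;Y_{[0,t]}\mid\hat x)=\int_0^t\ell.\tag{5}$$

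The quantity $\mathbb E\langle\hat X_t,\hat G_t\rangle$ tends to $0$ as $t\to0$ and to $\mathbb E\langle X,G\rangle$ as $t\to\infty$. Let $t_i=\beta^i$ for $i\in\mathbb Z$, where $\beta>1$. Orthogonality of martingale increments, Cauchy–Schwarz and the AM–GM inequality give

$$\mathbb E\langle X,G\rangle\le\sum_i\sqrt{t_i/2}\,\big(\ell(t_i)-\ell(t_{i+1})\big)+\sum_i\frac{b(t_{i+1})-b(t_i)}{\sqrt{8t_i}}.$$

The first sum is at most $D/\sqrt2$, by comparison with horizontal strips under the graph of $\ell(s^2)$. The weights in the second sum decrease to zero, so summation by parts lets us replace $b$ by its upper bound (5). The second sum is therefore at most

$$\sqrt{\beta/8}\int_0^\infty\ell(t)\,t^{-1/2}\,dt=\sqrt{\beta/2}\,D.$$

Letting $\beta\downarrow1$ finishes the proof. ∎

### B.4 Proof of Theorem 1

Put $n=k+2$ and $\varepsilon=d^{-2}$. If $n>d$, the theorem follows from (F4), so assume $n\le d$.

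**Step 1: compare with a nearby independent sample.** Add to the seed independent samples $\tilde X_1,\dots,\tilde X_N\sim\nu$. Let $\tilde X$ be the one nearest to $X$ in $\rho$, and put $\bar r^2=\mathbb E\rho(X,\tilde X)^2$. Clearly $\mathbb E H(\tilde X)\le\operatorname{BoN}_N(\nu)$. We claim that

$$\bar r\sqrt{\log N/d}\le C\operatorname{BoN}_N(\nu)+3/\sqrt d.\tag{6}$$

Since $\rho\le2$, the probability $\pi=\mathbb P(\rho(X,\tilde X)\ge\bar r/2)$ is at least $3\bar r^2/16$. If $\pi<2/\sqrt N$, then $\bar r^2\log N\le9$ and (6) holds.

Otherwise, let $M$ be the largest size of an $\bar r/2$-separated subset of the samples. Each sample is that far from all earlier ones with probability at least $\pi$, so $\mathbb EM\ge2\sqrt N$. Changing one sample changes $M$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}M\le N/2$. Thus $M\ge\sqrt N$ with probability at least $1/2$. The conditional expected maximum of $H$ over the samples is always nonnegative, so (F3) proves (6).

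**Step 2: label the outcome.** Extend the selected local search by first querying $\tilde X$ and finally querying its own output. Round the coordinates of $X$ in the resulting basis to a point $a$ of an $\varepsilon$-net of the unit sphere of $\mathbb R^n$.

Let $\Theta$ record the selected branch, the index of $\tilde X$, and $a$. It takes at most $N^2(3/\varepsilon)^n$ values. Each fixed value $\theta$ specifies a local search and a deterministic vector $a$, so Lemma 4 applies to it under $\mathbb P$. On the event $\{\Theta=\theta\}$, we have $e_1=\tilde X$ and $|X-y_n|\le\varepsilon$.

**Step 3: remove the selection bias.** Put $\tau_l=2^{-l}\sqrt U$ for $0\le l\le d$. Cut $[0,U]$ into cells at all the points $u_j$ and $\tau_l^2$. Using a Brownian bridge, included in the auxiliary noise of step $j$, split $w_j$ into independent pieces $w_I\sim\gamma_{|I|}$ indexed by the cells $I\subset[u_{j-1},u_j]$.

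For each $j$ in turn, reveal these pieces from left to right, and then reveal $h_j$ and the rest of $\mathcal H_j$. Apply Lemma 5 to $\mathbb Q_\theta=\mathbb P(\cdot\mid\Theta=\theta)$. This gives variables $\bar w_I$ and $\bar h_j$. Put $\bar W=\sum_I\bar w_I$.

Under $\mathbb Q_\theta$, the variables $\bar h_j$ and $\langle z_j,\bar w_I\rangle$, for $I\subset[u_{j-1},u_j]$, have mean zero. Substitute the barred variables in (3), and bound the differences by Cauchy–Schwarz, (4) and Lemma 5. The result is

$$\mathbb E_{\mathbb Q_\theta}[H(y_n)-H(\tilde X)]\le\mathbb E_{\mathbb Q_\theta}\langle y_n,\bar W\rangle+\sqrt{2-2\xi(a_1)}\,\sqrt{\frac2d\log\frac1{\mathbb P(\Theta=\theta)}}.$$

Define the barred variables on the whole probability space by using those of $\theta$ on $\{\Theta=\theta\}$. On that event, $2-2\xi(a_1)\le\rho(X,\tilde X)^2+2U\varepsilon$. The average of the last term over $\theta$ is therefore at most

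$$\sqrt{(\bar r^2+2U\varepsilon)\cdot\frac{4\log N+2n\log(3/\varepsilon)}d}\le2\bar r\sqrt{\frac{\log N}d}+C_\xi\sqrt{\frac{n\log d}d},$$

where we used $\log N\le d^2$. Replacing $y_n$ by $X$ costs at most $C_\xi\varepsilon$, by (F4) and $\mathbb E|\bar W|^2=U$. Together with Step 1, this gives

$$\mathbb EH(X)\le\mathbb E\langle X,\bar W\rangle+C\operatorname{BoN}_N(\nu)+C_\xi\sqrt{n\log d/d}.\tag{7}$$

**Step 4: sum over scales.** For $1\le l\le d$, let $\bar W_l$ be the sum of the $\bar w_I$ with $I\subset[\tau_l^2,\tau_{l-1}^2]$. Put

$$r_l=\sup\{m\in[0,1]:g(m)>\tau_l\}.$$

Let $j$ be the first index with $u_j>\tau_l^2$, and set $\hat x_l=y_j$. This point is known before any piece of $\bar W_l$ is revealed. Under every $\mathbb Q_\theta$, and hence unconditionally, $\bar W_l$ has law $\gamma_{3\tau_l^2}$ and is independent of $\hat x_l$.

Since $g(1-q_j)=\sqrt{u_j}>\tau_l$, we have $1-q_j\le r_l$. Thus, almost surely,

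$$|X-\hat x_l|^2\le\big(\sqrt{1-q_j}+\varepsilon\big)^2\le r_l+3\varepsilon.\tag{8}$$

Lemma 6 and (1) give

$$\mathbb E\langle X,\bar W_l\rangle\le\sqrt6\,\tau_l\Big(\int_0^1s_\nu(m)\,\mathbf 1_{g(m)>\tau_l}\,dm+2\sqrt{3\varepsilon}\Big).$$

Now $\sum_l\tau_l\mathbf 1_{g(m)>\tau_l}\le2g(m)$, and the remaining interval $[0,\tau_d^2]$ contributes at most $\tau_d$. Hence

$$\mathbb E\langle X,\bar W\rangle\le2\sqrt6\,\Psi(\nu)+C_\xi/d.$$

Since $2\sqrt6<5$, substituting in (7) proves the theorem. ∎

## C Details about Re-noising with Recycled Gradients

### C.1 Independence and Faithfulness

**Lemma 7.** *The fields $H_1,\dots,H_{J+1}$ in (2) are independent, have covariances $\xi_i(\langle x,y\rangle)/d$, and sum to $H$.*

*Proof.* The sum telescopes. Consider one coefficient $\zeta$ of degree $p$ in $H$, scaled to have variance one, and put $f_i=\lambda_i^p-\lambda_{i-1}^p$. The $f_i$ are nonnegative and sum to one. The corresponding private coefficients $\tilde\zeta_i$ are independent with variances $f_i$.

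The coefficient of $H_i$ is $\tilde\zeta_i+f_i(\zeta-\sum_l\tilde\zeta_l)$. These variables are jointly Gaussian, with covariances

$$f_i\mathbf 1_{i=j}-2f_if_j+2f_if_j=f_i\mathbf 1_{i=j}.\qquad∎$$

Let $X_i$ be the sample after round $i$. For $j\le i$, define the unused part of the $j$-th gradient by

$$R_{j,i}=Z_j-v_j\sum_{l=j}^i\frac{s_l}{\sigma_l}(X_l-X_{l-1}).\tag{9}$$

After round $i$, the algorithm's residual is $R=\sum_{j\le i}R_{j,i}$.

**Lemma 8.** *After round $i$, the variables $X_i,R_{1,i},\dots,R_{i,i}$ are independent, with laws $p_0,\gamma_{v_1},\dots,\gamma_{v_i}$. The pair $(X_{i-1},X')$ proposed in round $i$ has the law of an ordinary re-noising pair at level $s_i$.*

*Proof.* We use induction on $i$. The earlier rounds depend on the fields only through $H_1,\dots,H_{i-1}$. By Lemma 7, the tangential gradient of $H_i$ at $X_{i-1}$ is conditionally Gaussian with variance $v_i/d$ in each tangent direction. So $Z_i\sim\gamma_{v_i}$ is independent of the earlier rounds.

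Put $R_{i,i-1}=Z_i$ and $R=\sum_{j\le i}R_{j,i-1}$. Then $R/\sigma_i\sim\gamma_1$ is independent of $X_{i-1}$. This proves the claim about the proposal.

The vectors $D_j=R_{j,i-1}-(v_j/\sigma_i^2)R$ are jointly independent of $(X_{i-1},R)$. Let $Y=s_iX_{i-1}+R/\sigma_i$. Given $(Y,D)$, the points $X_{i-1}$ and $X'$ are independent with the same law. The acceptance test is symmetric in these two points, so $(X_i,Y,D)$ has the law of $(X_{i-1},Y,D)$. Finally,

$$R_{j,i-1}=D_j+\frac{v_j}{\sigma_i}(Y-s_iX_{i-1}),\qquad R_{j,i}=D_j+\frac{v_j}{\sigma_i}(Y-s_iX_i).$$

The joint law of the sample and the residuals is therefore unchanged by steps 2 and 3. ∎

### C.2 Proof of Theorem 2

The call counts follow from the schedule, and Lemma 8 gives faithfulness. It remains to bound the score.

**Step 1: express the score through the moves.** Let $T_j$ be the tangential gradient of $H_j$ at $X_{j-1}$. The run depends on $H_j$ only through $T_j$, and $X_{j-1}$ is independent of $H_j$. For $f\perp x$,

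$$\operatorname{Cov}\big(H_j(z),\langle\nabla H_j(x),f\rangle\big)=\xi_j'(\langle z,x\rangle)\,\langle z,f\rangle/d.$$

Condition on $T_j$, on the other fields $H_l$, and on the sampler and radial randomness. Gaussian regression gives

$$\mathbb EH_j(X_J)=\mathbb E\Big[\frac{\xi_j'(\langle X_J,X_{j-1}\rangle)}{v_j}\,\langle X_J,T_j\rangle\Big].$$

The fraction has absolute value at most one. Also $\mathbb EH_{J+1}(X_J)=0$, since that field is independent of the run.

We have $\mathbb E|Z_j-T_j|\le\sqrt{v_j/d}$, and Lemma 8 gives $\mathbb E|\langle X_J,R_{j,J}\rangle|\le\sqrt{v_j/d}$. Substituting (9) and using $\sum_jv_j\le U$, we obtain

$$\mathbb EH(X_J)\ge\mathbb E\sum_{i=1}^J\frac{s_i}{\sigma_i}\langle X_J,X_i-X_{i-1}\rangle\sum_{j\le i}\xi_j'(\langle X_J,X_{j-1}\rangle)-2\sqrt{UJ/d}.\tag{10}$$

**Step 2: later moves preserve earlier gains.** Write $\delta_i=|X_i-X_{i-1}|$. The acceptance test ensures $\delta_i\le\sqrt{\Lambda m_i}$, so

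$$|X_J-X_i|\le\frac{\sqrt{\Lambda m_i}}{5\Lambda-1}\le\frac14\sqrt{m_i/\Lambda}.$$

If round $i$ accepts, then $\delta_i\ge\sqrt{m_i/\Lambda}$. Since all samples are unit vectors,

$$\langle X_J,X_i-X_{i-1}\rangle=\tfrac12\delta_i^2+\langle X_J-X_i,X_i-X_{i-1}\rangle\ge\tfrac14\delta_i^2\ge\frac{m_i}{4\Lambda}.$$

If it rejects, this inner product is zero.

In either case $|X_J-X_{j-1}|\le\frac54\sqrt{\Lambda m_j}$, so $\langle X_J,X_{j-1}\rangle\ge\lambda_j$. Therefore

$$\sum_{j\le i}\xi_j'(\langle X_J,X_{j-1}\rangle)\ge\sum_ppc_p^2\sum_{j\le i}(\lambda_j^p-\lambda_{j-1}^p)\lambda_j^p\ge\frac12\sum_ppc_p^2\lambda_i^{2p}=\frac12\lambda_i^2\,\xi'(\lambda_i^2).$$

In particular, every summand in (10) is nonnegative on every run.

If $s_i\ge\sqrt\eta$, continuity gives $\operatorname{mmse}(s_i)=m_i\ge\eta$. By regularity and Lemma 8, round $i$ then accepts with probability at least $1/\Lambda$. Using $\lambda_i\ge24/25$ and $\lambda_i^2\ge1-2\Lambda m_i$, we conclude that

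$$\mathbb EH(X_J)\ge\frac1{9\Lambda^2}\sum_{i=1}^Js_im_i\frac{g(2\Lambda m_i)^2}{g(\Lambda m_i)}-\frac12\sqrt{U\eta}-2\sqrt{UJ/d}.\tag{11}$$

The middle term pays for including the rounds with $s_i<\sqrt\eta$, since $g\le\sqrt U$ and $\sum_{i\ge1}m_i\le1/24$.

**Step 3: compare the sum with $\Psi$.** Write $\Psi=\Psi(p_0)$ and $\kappa=1/(50\Lambda^3)$, and put

$$S_1=\sum_{i=1}^Js_im_i\,g(\Lambda m_i),\qquad S_2=\sum_{i=1}^Js_im_i\,g(2\Lambda m_i).$$

Both $s$ and $g$ are nonincreasing. Integrating over the intervals $[m_{i+1},m_i]$ gives $S_1\le\frac{25}{24}\Psi$.

The intervals $[2\Lambda m_i,2\Lambda m_{i-1}]\cap[0,1]$ cover $[2\Lambda m_J,1]$, and the $i$-th has length at most $m_i/\kappa$. By (1) and $m_J<25\Lambda^2\eta$,

$$S_2\ge\kappa\int_{2\Lambda m_J}^1s(m)g(m)\,dm\ge\kappa\big(\Psi-2\sqrt{50\Lambda^3U\eta}\big).$$

Since $x^2/y\ge2\kappa x-\kappa^2y$ for $y>0$, the sum in (11) is at least

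$$2\kappa S_2-\kappa^2S_1\ge\kappa^2\Big(\tfrac{23}{24}\Psi-4\sqrt{50\Lambda^3U\eta}\Big).$$

Substituting in (11) proves the theorem with $c=4\cdot10^{-5}$. ∎

## D Regularity Cannot Be Omitted

**Proposition 9.** *There is a sequence of bases with the following property for every fixed $p$ and $\xi(t)=t^p$. One has $\liminf_d\Psi(p_0)\ge c/\sqrt p$. Yet every faithful $(k,1)$-search with $k\log d=o(d)$ has expected score at most $4\sqrt p\,(4/5)^{(p-1)/2}+o(1)$.*

*Proof.* Let $p_0$ be uniform on at least $e^{\beta d}$ unit vectors at mutual distance at least one. Such sets exist for a universal $\beta>0$.

For $s^2\le\beta$, (F2) gives $I(X;sX+G)\le\beta d/2$. By Fano's inequality, every decoder errs with probability at least $1/2-o(1)$. An estimate at distance less than $1/2$ from $X$ identifies $X$, so $\operatorname{mmse}(s)>1/9$ for large $d$. Hence $s(m)\ge\sqrt\beta$ for $m\le1/9$, and

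$$\Psi(p_0)\ge\sqrt{\beta p}\int_0^{1/9}(1-m)^{(p-1)/2}\,dm\ge c/\sqrt p.$$

For the upper bound, use (7) with $\operatorname{BoN}_1=0$. If $r_l\le1/5$, then for large $d$, (8) shows that $X$ is a function of $\hat x_l$. In that case $\mathbb E\langle X,\bar W_l\rangle=0$.

If $r_l>1/5$, then $\tau_l<g(1/5)$, and the block contributes at most $\sqrt3\,\tau_l$. These contributions sum to at most $2\sqrt3\,g(1/5)\le4\sqrt p\,(4/5)^{(p-1)/2}$. The remaining interval contributes at most $\tau_d=o(1)$. ∎
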